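# Network-Aware Partial Reduce within a Polylogarithmic Factor of Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial reduce lets any $P$ workers sum their vectors without waiting for the rest. On a heterogeneous network, its cost depends on which workers are chosen and how their traffic is split. We give a randomized polynomial-time controller that makes both choices. The network is any undirected graph with known latencies, link bandwidths and port bandwidths, and the workers' ready times are revealed online. Let $n$ count the nodes and links. For vectors of at least $4n^3\ln 2n$ entries, the controller finishes within a factor $O(\log^{12}n\log^2P)$ of the best exact protocol on the best $P$ workers. That protocol may know the ready times in advance, aggregate inside switches and use network coding, whereas our switches only forward data. The guarantee covers one group at a time and excludes planning time. A weighted version selects the workers for synchronous SGD, with a step time within $O(\log^{13}n)$ of the best.

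**KEYWORDS:** Distributed machine learning, Heterogeneity, Partial reduce, Approximation algorithms

## 1 INTRODUCTION

Data-parallel training repeatedly sums one vector from each worker. All-Reduce does this efficiently on a uniform cluster [18], but it must wait for every worker. Miao et al. [17] proposed *partial reduce*, in which a controller groups the first $P$ workers that become ready. Their motivation includes uneven networks as well as uneven processors. However, their controller ignores the network, which can delay a group in three ways.

**Case 1: (Latency)** Workers that are ready together may be in distant data centers.

**Case 2: (Thin links)** Two sites may be joined by many slow routes. They communicate quickly only if the vector is split among these routes.

**Case 3: (Shared ports)** A switch or a network card may serve any pair of workers quickly, yet be unable to serve many workers at once.

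Near-optimal choices of workers are known for Case 1 alone [22] and for Case 2 alone [21]. There, workers that are well connected to a common root form a good group. Case 3 destroys this property, and Case 2 rules out sending the whole vector along one tree. This leaves the question: *on an arbitrary heterogeneous network, can a controller find the $P$ workers that can synchronize soonest, together with a schedule for them?*

In this paper, we answer yes for undirected networks and long vectors, up to a polylogarithmic factor. We place prices on congested nodes and use them to build a hierarchy of $O(\log n)$ levels. Every fast protocol induces a simple *plan* on this hierarchy, and a linear program finds a comparable plan.

Our contributions, all under Assumption 1 of Section 3.2, are as follows:

- We give a **network-aware partial reduce** that is within $O(\log^{12}n\log^2P)$ of optimal over all groups and all exact protocols (Theorem 1).
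- We deduce that coding and in-network aggregation speed up All-Reduce by at most a polylogarithmic factor, even with latencies and port limits (Corollary 1).
- We choose both the size and the members of the group for synchronous SGD (Corollary 2).

## 2 PRELIMINARIES

### 2.1 Network Model

The network is a connected undirected graph $G=(V,E)$, and $n=|V|+|E|$. Among its nodes are $N$ workers. Link $e$ has latency $\ell_e\ge0$ and bandwidth $b_e>0$. Node $v$ has port bandwidth $b_v>0$. Bandwidth is measured in vectors per second. Worker $i$ obtains a vector $x_i$ at its ready time $a_i\ge0$. All parameters are rational.

A vector consists of $d$ words from a nontrivial finite abelian group, such as fixed-point numbers. A message of $s$ words has size $s/d$. It is sent over one link at a constant rate, and each part arrives $\ell_e$ seconds after it leaves. At every moment, the rates entering link $e$ sum to at most $b_e$. The rates leaving and reaching node $v$ sum to at most $b_v$.

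A *protocol* fixes the links, times and sizes of finitely many messages, independently of the vectors. The content of a message may be any function of what its sender holds when transmission starts. The protocol performs a partial reduce on a set $S$ in time $\tau$ if, by then, all messages have arrived and every member knows $\sum_{i\in S}x_i$. We write $\mathrm{OPT}(P)$ for the infimum of $\tau$ over all protocols and all sets $S$ of $P$ workers.

### 2.2 Existing Studies

**Fixed groups.** Ring algorithms [18] and tree packing [23] schedule a collective whose members are given. Ravi [20] and Bar-Noy et al. [4] approximate the multicast time of one indivisible message to a given set. Coding improves multicast throughput in undirected networks by at most a factor of two [13]. Haeupler et al. [11] bound its advantage in completion time for multiple unicasts.

**Choosing the group.** Prague [15] and partial reduce [17] form groups at run time, and CREW [16] schedules partial reduce across clouds. Tyurin and Richtárik [22] select workers under latencies without contention. Tyurin [21] selects them with a Gomory–Hu tree under link bandwidths. His main results include neither latencies nor port limits. The closest combinatorial problem is telephone $k$-multicast, where one indivisible message must reach any $k$ of $t$ terminals. Hathcock et al. [12] give an $\tilde O(t^{1/3})$ ratio for undirected graphs. That model allows neither splitting nor coding.

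**Techniques that we build on.** Our prices follow the multiplicative updates of online routing [2]. They play the role of the moving cuts in length-constrained expander decompositions [9, 10]. Decomposing each level's cut again follows expander hierarchies [14, 19]. The conditional linear program and its rounding follow degree-bounded network design [6, 8]. The cut-set bound is classical [1], and the pairing along a tree follows [20].

### 2.3 Metric Tools

Let $h=\lceil\log_2n\rceil+1$. We use two published results about a graph with positive edge lengths and at most $n$ nodes. Both hold for every $\Delta>0$ and take polynomial time.

**Sparse covers [3].** One can compute clusters such that every ball of radius $\Delta$ lies in some cluster and every node lies in at most $4h$ clusters. Each cluster has a center within distance $2h\Delta$ of all its nodes.

**Padded partitions [5, 7].** One can sample a partition into parts of diameter at most $\Delta$, measured in the whole graph. Any given ball of radius $s$ is split with probability at most $\beta s/\Delta$, where $1\le\beta=O(\log n)$.

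We fix the parameters
$$\Delta=4\beta h^2,\qquad \rho=2h\Delta,\qquad \lambda=2h^2,\qquad B=4h^3,\qquad M=n^2 .$$

## 3 NETWORK-AWARE PARTIAL REDUCE

### 3.1 Group Selection

*3.1.1 Limitations of simple rules.* Take zero latencies and unit bandwidths. Join a star of $P$ workers around one switch to a path of $P$ workers. Any two workers can exchange a vector in $O(1)$ time. The path can pipeline a partial reduce in $O(1)$ time, but the star needs time at least $P$. So choosing by arrival order, or by pairwise connectivity, can lose a factor $\Omega(P)$.

Next take a complete graph on $N$ workers, with unit ports and links of bandwidth $1/N$. Splitting the vector gives an All-Reduce in $O(1)$ time, while any single tree needs time at least $N$.

*3.1.2 Normalization.* Given a deadline $\tau$ and a root worker $r$, we build the following instance.

1. Subdivide each link by a midpoint. A resulting edge of latency $\ell$ gets length $\operatorname{len}=\lceil n\ell/\tau\rceil/(2n)$. Thus a simple path of latency at most $\tau$ has length at most 1, and a path of length $D$ has latency at most $2D\tau$.
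2. Give node $v$ capacity $c_v=2\tau b_v$. Give the midpoint of link $e$ capacity $4\tau b_e$.
3. Skip this root if $c_r<1$. Otherwise delete all nodes with $c_v<1/n$ and keep the component of $r$.
4. Call the remaining workers with $a_i\le\tau$ *terminals*.

For node prices $y$, the length function $\operatorname{len}+y$ gives edge $uv$ the length $\operatorname{len}(uv)+y(u)+y(v)$. For a path or subgraph $p$, we write $\deg_p(v)$ for the number of its edges at $v$.

*3.1.3 Routers.* A router takes a node mass $\mu\ge0$ of total at most $m\le n$. It starts from prices $y^1(v)=m/(8nc_v)$. In round $t=1,\dots,M$, it computes a sparse cover for $\operatorname{len}+y^t$. For each cluster $C$ and each $u\in C$, it stores a shortest path $p_t(u,C)$ from $u$ to the center. It then sets
$$f_t(v)=\sum_C\sum_{u\in C}\mu(u)\deg_{p_t(u,C)}(v),\qquad y^{t+1}(v)=y^t(v)\Big(1+\frac{\eta f_t(v)}{c_v}\Big),\tag{1}$$
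where $\eta=1/(32h\rho M)$. Its output $y$ is obtained by rounding each $c_vy^{M+1}(v)$ up to a multiple of $m/(4n)$. The rounding keeps all numbers polynomially long. Lemma 2 shows that $\sum_vc_vy(v)\le m/2$.

*3.1.4 The hierarchy.* Let $\mu_0$ be the indicator of the terminals. For $i=0,\dots,h-1$, run a router on $\mu_i$ with $m=n/2^i$, and call its output $y_{i+1}$. The masses above level 0 are $\mu_j(v)=c_v\pi_j(v)$, where
$$\pi_j=\min(1,y_j)\quad(1\le j<h),\qquad \pi_h=\text{the indicator of } r .$$
Thus the congested nodes of one level are the demand of the next.

Let $\operatorname{dist}_i$ be the distance under $\operatorname{len}+y_{i+1}+\dots+y_h$. The single *top cell*, at level $h$, contains all nodes. For $i=h-1,\dots,0$, sample a padded partition for $\operatorname{dist}_i$. Intersect its parts with the cells of level $i+1$ to obtain the cells of level $i$. The cells form a tree. We write $K_i(v)$ for the level-$i$ cell containing $v$.

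*3.1.5 Plans.* An *uplink* of a cell $K$ of level $i<h$ is a random pair $(q,j)$ with $j>i$. Its *target* is the level-$j$ ancestor of $K$. The path $q$ is simple and has length at most 1. It runs from a node $u\in K$ to a node $u'$ of the target, and all its nodes other than $u'$ lie in $K$. We require
$$\Pr[u=v]\le\lambda\mu_i(v),\qquad \mathbb E\deg_q(v)\le\lambda c_v\qquad(v\in K).\tag{2}$$

A *plan* is a set of *active* cells that includes the top cell. Every other active cell has an uplink whose target is always active. The plan has *budget* $B'$ if, for all $j\ge1$ and all $v$,
$$\sum_{K\text{ active}}\Pr[\text{the uplink of }K\text{ has target level }j\text{ and ends at }v]\le B'\mu_j(v).\tag{3}$$
In particular, uplinks to the top cell end at $r$. The plan *serves* the terminals in its active level-0 cells.

*3.1.6 Finding a plan.* A *state* $\phi$ of a cell $K$ lists which of $K$ and its ancestors are active, and always includes the top cell. A cell has at most $2^h\le4n$ states. Our linear program has a variable $x(K,\phi)\ge0$ for each cell and state.

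If $K\in\phi$ and $K$ is not the top cell, the program also has a flow that equals $x(K,\phi)$ times an uplink of $K$ with targets in $\phi$. Let $z(K,\phi,j,v)$ be the amount of this flow that has target level $j$ and ends at $v$. Set $z=0$ for all other states.

These flows have a polynomial description. Use the graph of pairs (node, length traveled), where lengths are multiples of $1/(2n)$ up to 1, and only nodes of $K$ have outgoing arcs. Constraints (2), multiplied by $x(K,\phi)$, are linear in the flow. Decomposing the flow and erasing loops recovers an uplink.

Write $K^+$ for the parent of $K$. The remaining constraints are
$$x(\mathrm{top},\{\mathrm{top}\})=1,\qquad x(K,\phi)+x(K,\phi\cup\{K\})=x(K^+,\phi)\tag{4}$$
for each state $\phi$ of $K^+$, and
$$\sum_{K'\text{ at or below }K}\ \sum_{\phi'\text{ extending }\phi}z(K',\phi',j,v)\le B\mu_j(v)\,x(K,\phi)\tag{5}$$
for all $K,\phi,j,v$. Given terminal weights $w$, we maximize $\sum w(K)x(K,\phi)$ over level-0 cells $K$ and states $\phi\ni K$.

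We round from the top down. Given its parent's state $\phi$, each cell independently takes state $\phi'$ with probability $x(K,\phi')/x(K^+,\phi)$. An active cell takes the corresponding flow, rescaled to value 1, as its uplink.

The procedure $\mathrm{Select}(w,W)$ caps the weights at $W$. It then makes $\lceil24n\ln n\rceil$ independent trials, each of which samples the cells, solves the program and rounds. It returns any resulting plan that serves weight at least $W/4$ with budget
$$B^*=2hB\lceil\ln(8ehn^2)\rceil=O(\log^5n).$$
If there is none, it fails.

**Algorithm 1** Network-Aware Partial Reduce

**Controller**, at each time $\tau$ that is a power of two and at least $1/\max_vb_v$:

1. For each ready worker $r$, build the normalized instance and its routers, and run steps 2–5.
2. Set $X\leftarrow\emptyset$.
3. While $|X|<P$, call $\mathrm{Select}(w,P-|X|)$, where $w$ is 1 on terminals outside $X$ and 0 elsewhere. Add the served terminals to $X$. If a call fails, move to the next root.
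4. Keep exactly $P$ members of $X$.
5. Build the schedule of Section 4 from the plans found. If this succeeds, launch it and stop.

### 3.2 Theoretical Analysis

*3.2.1 Assumptions.*

**Assumption 1.**

1. **Known network:** The network follows Section 2.1. Its parameters are fixed and known, and it carries no other traffic.
2. **Long vectors:** $d\ge4n^3\ln2n$.
3. **Control cost:** Planning and control signals are not counted in the completion time.

*3.2.2 Completion time.*

**Theorem 1 (Near-optimality of partial reduce).** *Let Assumption 1 hold and let $2\le P\le N$. With probability at least $1-1/n$, Algorithm 1 uses polynomial computation and completes a partial reduce on $P$ workers by time*
$$O(\log^{12}n\,\log^2P)\cdot\mathrm{OPT}(P).$$
*It learns each ready time only when that worker becomes ready. Only members of the group add vectors, and all other nodes only forward.*

The proof is in Section 5. Declaring the members of a given set to be the only workers gives the following consequence.

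**Corollary 1.** *Under Assumption 1, every set $S$ of at least two workers has an All-Reduce made of point-to-point transfers between members that is within $O(\log^{12}n\log^2|S|)$ of the best protocol for $S$. This includes protocols with coding and in-network aggregation.*

### 3.3 Weighted Partial Reduce

In training, the controller must also choose $P$. Suppose worker $i$ needs $\kappa_i>0$ seconds per stochastic gradient. For a batch size $Q\ge1$, let $\tau_Q$ be the infimum of all $\tau$ for which some set $S$ has $\sum_{i\in S}\lfloor\tau/\kappa_i\rfloor\ge Q$ and can perform a partial reduce in time $\tau$ with zero ready times. A singleton needs no communication. Any synchronous step that computes $Q$ gradients and reduces the local sums exactly takes at least $\tau_Q$.

**Corollary 2.** *Under Assumption 1, one can find in polynomial time, with probability at least $1-1/n$, a group and a schedule that perform a synchronous step on at least $2Q$ gradients in time $O(\tau_Q\log^{13}n)$.*

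*Suppose also that $F$ is $L$-smooth and bounded below by $F_{\inf}$, and that all workers draw independent unbiased gradients of $F$ with variance at most $\sigma^2$. Set $Q=\max(1,\lceil\sigma^2/\varepsilon^2\rceil)$ and neglect word rounding. Then SGD on this group, started from a common point $x_0$, finds $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ in time*
$$O\Big(\tau_Q\log^{13}n\cdot\Big\lceil\frac{L(F(x_0)-F_{\inf})}{\varepsilon^2}\Big\rceil\Big).$$

The comparison here is with synchronous steps that reduce exactly. We do not prove a lower bound for all optimization methods.

## 4 IMPLEMENTATION

**From a plan to a random subgraph.** Choose a round $t\in\{1,\dots,M\}$ uniformly. For each active cell $K$ of level $i<h$, fix a cluster that contains $K$ in round $t$ of the level-$i$ router. Lemma 2 shows that one exists. Its center is the *hub* of $K$. The hub of the top cell is $r$. The subgraph consists of the following paths:

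- for each served terminal, the stored path to its level-0 hub;
- for each active cell $K$ below the top, a sample $q$ of its uplink, drawn independently of $t$;
- for each such sample, the stored path from its start to the hub of $K$, and from its end to the hub of its target (empty if the target is the top cell).

For several plans with the same root, take the union of their subgraphs.

**From a random subgraph to a schedule.** Suppose each member of $X$ is always within length $D$ of $r$ in the subgraph. Suppose also that the expected degree of each node $v$ is at most $\Lambda c_v$, where $\Lambda\ge1$.

Draw $J=\lceil3n^2\ln2n\rceil$ independent samples and take a shortest-path tree from $r$ in each. Accept if every average degree is at most $2\Lambda c_v$. Otherwise retry, up to $2h$ attempts in all.

Split the vector into $J$ chunks, one per tree, and split each chunk into $n$ packets. In each tree, number the members $0,1,\dots$ in depth-first order. In stage $s=0,\dots,\lceil\log_2|X|\rceil-1$, each member numbered $k\equiv2^s\pmod{2^{s+1}}$ sends its partial sum along the tree to member $k-2^s$. Each transfer pipelines its packets at rate $1/(8J\Lambda\tau)$ on every link. The same stages, run backward, distribute the sum.

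## 5 PROOFS

### 5.1 What Every Protocol Must Do

Call a set $S$ of terminals *certified* if there are numbers $g(e)\ge0$ with $\sum_{e\ni v}g(e)\le c_v$ for all $v$, such that each $A\in S$ has a random simple path $p_A$ to $r$ with
$$\operatorname{len}(p_A)\le1,\qquad \Pr[e\in p_A]\le g(e)\quad\text{for all }e.\tag{6}$$
Different terminals may reuse the same allowance $g(e)$. Subsets of certified sets are certified. Moreover,
$$\mathbb E\deg_{p_A}(v)\le c_v,\qquad\Pr[v\in p_A]\le c_v,\tag{7}$$
where the trivial path $p_r$ is covered by $c_r\ge1$.

**Lemma 1.** *If a protocol performs a partial reduce on $S$ in time $\tau$, with $|S|\ge2$, then $S$ is certified for deadline $\tau$ and any root $r\in S$.*

*Proof.* Let $g_0(e)$ be the total size of the messages on link $e$. Then $g_0(e)\le\tau b_e$ and $\sum_{e\ni v}g_0(e)\le\tau b_v$.

Fix $A\in S$ and fix all vectors except $x_A$. Since the sum depends on $x_A$, we have $a_A\le\tau$. Form a directed graph on pairs (node, event time). Join consecutive times at each node by arcs of infinite capacity. Represent each message by an arc from its start to its complete delivery, with capacity equal to its size.

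Consider a cut of finite capacity separating $(A,a_A)$ from $(r,\tau)$. By induction on time, everything known on the sink side is determined by the messages crossing the cut. Since $r$ can recover $x_A$, these messages contain at least $d$ words. So every cut has capacity at least 1, and there is a unit flow. Decompose it into paths, project them to $G$ and erase loops. This gives a random path from $A$ to $r$ with latency at most $\tau$ that uses $e$ with probability at most $g_0(e)$.

Because $|S|\ge2$, every member is an endpoint of a nontrivial such path, so it has $\tau b_v\ge1$. Hence no member is deleted and $c_r\ge1$. In the subdivided graph, a nontrivial path visits $v$ with probability at most $c_v/2$. It therefore visits a deleted node with probability less than $1/2$. Condition on avoiding these nodes and put $g=2g_0$. ∎

### 5.2 Routers

**Lemma 2.** *The output $y$ of a router has the following properties.*

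1. $\sum_vc_vy(v)\le m/2$.
2. *Every set of diameter at most $\Delta$ under $\operatorname{len}+y$ lies in a cluster of every round.*
3. *Every stored path has length at most $\rho$.*
4. $\frac1M\sum_tf_t(v)\le32h^2\rho\,c_v$ *for every $v$.*

*Proof.* Prices only increase, which gives (2). Each path of round $t$ has length at most $\rho$ even under $\operatorname{len}+y^t$, which gives (3).

Each node is in at most $4h$ clusters, so $\sum_vy^t(v)f_t(v)\le4hm\rho$. By Eq. (1), the potential $\sum_vc_vy^t(v)$ grows by at most $4hm\rho\eta=m/(8M)$ per round. It starts at no more than $m/8$ and ends at no more than $m/4$. Rounding adds at most $m/4$, which proves (1).

The potential bound also gives $y^{M+1}(v)\le m/(4c_v)=2n\,y^1(v)$. Since $f_t(v)\le8hm$, $m\le n$ and $c_v\ge1/n$, we have $\eta f_t(v)/c_v\le1$. Using $1+s\ge2^s$ on $[0,1]$, we obtain
$$\sum_t\eta f_t(v)/c_v\le\log_2(2n)\le h .$$
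This is (4). ∎

Property (1) shows inductively that $\mu_i$ has total mass at most $n/2^i$ for $i<h$, as the construction requires. It also gives $\sum_vc_vy_h(v)\le1/2$. A level-$i$ cell has diameter at most $\Delta$ under $\operatorname{len}+y_{i+1}$, so property (2) applies to it.

### 5.3 Certified Sets Induce Plans

Call a terminal $A$ *padded* if, for every $i<h$, its $\operatorname{dist}_i$-ball of radius $2h$ lies in $K_i(A)$. These balls grow with $i$. So it suffices that none of them is split by the partition of its own level. Each is split with probability at most $2h\beta/\Delta=1/(2h)$. Hence every terminal is padded with probability at least $1/2$.

**Lemma 3.** *If $S$ is certified, some plan of budget $B$ serves all padded members of $S$.*

*Proof.* Fix a padded $A\in S$ and write $p_A=(v_0,\dots,v_z)$, with $v_0=A$ and $v_z=r$. Call the path *good* if $\sum_{uv\in p_A}(y_h(u)+y_h(v))\le1$. By (7), this sum has expectation at most $\sum_vc_vy_h(v)\le1/2$. So the path is good with probability at least $1/2$.

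**Itineraries.** Consider a good path. Say that level $j\in\{1,\dots,h-1\}$ is *triggered at position $k$* if $y_j(v_0)+\dots+y_j(v_k)\ge1$. We will use the following fact.

(∗) If no level strictly between $i$ and $h$ is triggered at $k$, then $v_0,\dots,v_k\in K_i(A)$.

Indeed, under the lengths defining $\operatorname{dist}_i$, this prefix gets at most 1 from $\operatorname{len}$, at most 1 from $y_h$, and at most 2 from each other level. The total is at most $2h$, and $A$ is padded.

For $i<h$, let $k_i$ be the first position at which a level strictly between $i$ and $h$ is triggered. Let $\operatorname{next}(i)$ be the highest level triggered there. If there is no such position, set $k_i=z$ and $\operatorname{next}(i)=h$. The *itinerary* of the path is $0,\operatorname{next}(0),\operatorname{next}(\operatorname{next}(0)),\dots,h$.

Call a step $(i,j)$ *popular for $A$* if, given that the path is good, its itinerary contains this step with probability at least $1/h^2$. There are $h(h+1)/2\le h^2$ possible steps. By a union bound, some itinerary consists only of popular steps. Activate $K_i(A)$ for every level $i$ on that itinerary. Do this for every padded $A\in S$.

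**Uplinks.** Let $K$ be an active cell of level $i<h$. Choose one terminal $A$ that activated it, and let $(i,j)$ be the corresponding step. The target $K_j(A)$ is active. Condition $p_A$ on being good and containing this step. The event has probability at least $1/(2h^2)=1/\lambda$, so the bounds in (6) and (7) on edges and nodes grow by a factor of at most $\lambda$.

Call $v_0,\dots,v_{k_i}$ the *prefix of $K$*. By (∗), all its nodes lie in $K_j(A)$, and all but possibly the last lie in $K$. Its $\pi_j$-mass is at least 1. Choose the end $u'$ from the prefix with probability proportional to $\pi_j$.

If $i=0$, take the start $u=A$. Otherwise let $i'$ precede $i$ in the itinerary of the sampled path. At position $k_{i'}$, level $i$ is triggered and no higher level is. So $k_{i'}\le k_i$, the nodes $v_0,\dots,v_{k_{i'}}$ lie in $K$, and their $\pi_i$-mass is at least 1. Choose $u$ among them with probability proportional to $\pi_i$.

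Let $q$ be the segment of $p_A$ between $u$ and $u'$. It has length at most 1, and all its nodes other than $u'$ lie in $K$. We have $\mathbb E\deg_q(v)\le\lambda c_v$. For $i\ge1$, we have $\Pr[u=v]\le\lambda c_v\pi_i(v)=\lambda\mu_i(v)$. For $i=0$, we have $\mu_0(A)=1$. Thus (2) holds.

**Budget.** Fix a node $v$ and a level $i<h$. The prefix of the level-$i$ cell containing $v$, if that cell is active, visits $v$ with probability at most $\lambda c_v$.

The prefix of any other level-$i$ cell $K$ can visit $v$ only by an edge from $K$ to $v$. This has probability at most $\lambda\sum_{x\in K:\,xv\text{ an edge}}g(xv)$. Cells of one level are disjoint, so these bounds involve different edges and sum to at most $\lambda c_v$.

Given its prefix, an uplink with target level $j$ ends at $v$ with probability at most $\pi_j(v)$. Summing over the $h$ source levels bounds the left side of (3) by $2h\lambda c_v\pi_j(v)=B\mu_j(v)$. ∎

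### 5.4 Rounding

**Lemma 4.** *If some certified set has weight at least $W>0$, then $\mathrm{Select}(w,W)$ fails with probability at most $n^{-3}$.*

*Proof.* The certified set still has weight at least $W$ after capping. The plan of Lemma 3 gives a feasible solution of the linear program, with $x\in\{0,1\}$. So the optimum, averaged over the choice of cells, is at least $W/2$.

By (4), rounding gives $K$ the state $\phi$ with probability $x(K,\phi)$. The served weight therefore has expectation at least $W/2$. It never exceeds $nW$, so it is at least $W/4$ with probability at least $1/(4n)$.

Next we bound the budget. If $\mu_j(v)=0$, then (5) makes the left side of (3) zero. Otherwise, let $Z_K$ be the contribution to that side from $K$ and its descendants, divided by $B\mu_j(v)$. Let $m_K$ be the expectation of $Z_K$ given the state of $K$. Constraint (5) says that $m_K\le1$ in every state that can occur.

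Put $\alpha_i=1/(2h-i)$. We claim that for a cell of level $i$,
$$\mathbb E\big[e^{Z_K/(2h)}\mid\text{state of }K\big]\le e^{\alpha_im_K}.\tag{8}$$
At level 0, the state determines $Z_K=m_K$, so (8) holds.

Now let $K$ have level $i+1$ and condition on its state. Its own contribution is then fixed, and its children's subtrees are independent. For a child $K'$, induction and convexity on $[0,1]$ give
$$\mathbb E\,e^{Z_{K'}/(2h)}\le\mathbb E\,e^{\alpha_im_{K'}}\le1+(e^{\alpha_i}-1)\,\mathbb E\,m_{K'}\le e^{\alpha_{i+1}\mathbb E\,m_{K'}}.$$
The last step uses $e^{\alpha_i}-1\le\alpha_i+\alpha_i^2\le\alpha_{i+1}$. Multiplying over the children, and using $1/(2h)\le\alpha_{i+1}$ for the cell's own contribution, proves (8).

At the top cell, Markov's inequality gives $\Pr[Z_{\rm top}>2hs]\le e^{1-s}$. Take $s=\lceil\ln(8ehn^2)\rceil$ and sum over the at most $hn$ pairs $(j,v)$. The plan then exceeds budget $B^*$ with probability at most $1/(8n)$. Each trial thus succeeds with probability at least $1/(8n)$, and all trials fail with probability at most $n^{-3}$. ∎

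### 5.5 Scheduling

**Lemma 5.** *In the random subgraph of a plan with budget $B^*$, every served terminal is within length $O(\log^5n)$ of $r$. Every node $v$ has expected degree $O(\log^{12}n)\,c_v$.*

*Proof.* Each active hub below the top is joined to the hub of an active ancestor by a walk of length at most $2\rho+1$. So a served terminal is within $\rho+h(2\rho+1)=O(\log^5n)$ of $r$.

Fix a level $i<h$ and a round $t$. The stored path from a node $u$ to the hub of $K_i(u)$ can be added because $u$ is a terminal, the start of an uplink, or the end of one. By (2) and (3), its expected multiplicity is at most $(1+\lambda+B^*)\mu_i(u)$. By Lemma 2(4), stored paths from all levels contribute at most
$$h(1+\lambda+B^*)\cdot32h^2\rho\,c_v=O(\log^{12}n)\,c_v$$
to the expected degree of $v$.

Uplinks of cells containing $v$ contribute at most $h\lambda c_v$. Any other uplink can touch $v$ only as its end. These contribute at most $\sum_jB^*\mu_j(v)\le hB^*c_v$. ∎

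**Lemma 6.** *The construction in Section 4 fails with probability at most $n^{-2}$. Otherwise its schedule is valid and takes time $O((D+\Lambda)\,\tau\log|X|)$.*

*Proof.* Degrees lie in $[0,n]$, and $\Lambda c_v\ge1/n$. By the Chernoff bound, the average degree of $v$ exceeds $2\Lambda c_v$ with probability at most $e^{-J/(3n^2)}\le1/(2n)$. So each attempt is accepted with probability at least $1/2$, and all $2h$ attempts fail with probability at most $n^{-2}$.

In one stage, the transfers of a tree correspond to disjoint intervals of its Euler tour. They therefore use each tree edge at most twice. Over all trees, at most $4J\Lambda c_v=8J\Lambda\tau b_v$ streams leave or reach node $v$. Counting at its midpoint shows that at most $8J\Lambda\tau b_e$ streams cross link $e$. The assigned rate is thus feasible at every moment.

Since $d\ge Jn$, each packet has size at most $2/(Jn)$ after padding. It takes at most $16\Lambda\tau/n$ seconds to enter a link. A transfer pipelines $n$ packets over fewer than $n$ links, whose total latency is at most $4D\tau$. So every stage fits in $(32\Lambda+4D)\tau$ seconds. There are $2\lceil\log_2|X|\rceil$ stages. ∎

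### 5.6 Proofs of the Main Results

*Proof of Theorem 1.* Every member must send at least one vector, so $\mathrm{OPT}(P)\ge1/\max_vb_v$. Sending the vectors one at a time along a spanning tree shows that $\mathrm{OPT}(P)$ is at most exponential in the input length. The algorithm therefore reaches a power of two $\tau\in(\mathrm{OPT}(P),2\,\mathrm{OPT}(P)]$ after polynomially many attempts, unless it stops earlier.

By Lemma 1, some set $S$ of $P$ workers is certified for this $\tau$ and some root. In each pass of step 3, the set $S\setminus X$ is certified and has weight at least $P-|X|$. By Lemmas 4 and 6, this root succeeds with probability at least $1-2n^{-2}\ge1-1/n$.

Consider any successful attempt, at time $\tau'\le\tau$. Each pass reduces $P-|X|$ by at least a quarter, so there are $O(\log P)$ plans. Lemma 5 gives $D=O(\log^5n)$ and $\Lambda=O(\log^{12}n\log P)$. All members are ready by time $\tau'$. By Lemma 6, the reduce ends by time $O(\tau'\log^{12}n\log^2P)$. The attempt uses only the set of workers that are ready at time $\tau'$. ∎

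*Proof of Corollary 2.* Set all ready times to zero. Try the powers of two $\tau\ge\min_i\kappa_i$ in increasing order, with weights $w_i=\lfloor\tau/\kappa_i\rfloor$. If one worker has weight at least $Q$, use it alone. Otherwise call $\mathrm{Select}(w,Q)$ for each root.

By Lemmas 1, 4 and 6, with probability at least $1-1/n$ we obtain a group of weight at least $Q/4$, and its schedule, for some $\tau\le2\tau_Q$. In $8\tau$ seconds this group computes at least $2Q$ gradients. Lemmas 5 and 6 bound its reduce time by $O(\tau\log^{13}n)$.

With step size $1/L$, smoothness gives
$$\mathbb E\,F(x_{k+1})\le\mathbb E\,F(x_k)-\frac{\mathbb E\|\nabla F(x_k)\|^2}{2L}+\frac{\sigma^2}{4LQ}.$$
Sum this over $\lceil4L(F(x_0)-F_{\inf})/\varepsilon^2\rceil$ steps and output a uniformly random iterate. Its expected squared gradient norm is at most $\varepsilon^2$. ∎

## 6 CONCLUSIONS

We studied which workers a partial reduce should use, and how they should communicate, when latency, link bandwidth and port bandwidth all vary. For long vectors on a known undirected network, one controller is within a polylogarithmic factor of every exact protocol on every group of the same size. The exponents are large and have not been optimized, and we report no experiments. Directed links, several concurrent groups, and optimality among all training algorithms are not covered by these results.

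## REFERENCES

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. 2000. Network Information Flow. *IEEE Trans. Inf. Theory*.

[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. 1997. On-Line Routing of Virtual Circuits with Applications to Load Balancing and Machine Scheduling. *J. ACM*.

[3] B. Awerbuch and D. Peleg. 1990. Sparse Partitions. In *FOCS*.

[4] A. Bar-Noy, S. Guha, J. Naor, and B. Schieber. 2000. Message Multicasting in Heterogeneous Networks. *SIAM J. Comput.*

[5] Y. Bartal. 1996. Probabilistic Approximation of Metric Spaces and Its Algorithmic Applications. In *FOCS*.

[6] M. Dinitz, G. Kortsarz, and S. Li. 2024. Degrees and Network Design: New Problems and Approximations. In *APPROX*.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. 2004. A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics. *J. Comput. Syst. Sci.*

[8] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian. 2022. On Approximating Degree-Bounded Network Design Problems. *Algorithmica*.

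[9] B. Haeupler, Y. Long, T. Saranurak, and S. Wang. 2025. Length-Constrained Directed Expander Decomposition and Length-Constrained Vertex-Capacitated Flow Shortcuts. In *ESA*.

[10] B. Haeupler, H. Räcke, and M. Ghaffari. 2022. Hop-Constrained Expander Decompositions, Oblivious Routing, and Distributed Universal Optimality. In *STOC*.

[11] B. Haeupler, D. Wajc, and G. Zuzic. 2020. Network Coding Gaps for Completion Times of Multiple Unicasts. In *FOCS*.

[12] D. Hathcock, G. Kortsarz, and R. Ravi. 2024. The Telephone $k$-Multicast Problem. arXiv:2410.01048.

[13] Z. Li, B. Li, and L. C. Lau. 2009. A Constant Bound on Throughput Improvement of Multicast Network Coding in Undirected Networks. *IEEE Trans. Inf. Theory*.

[14] Y. Long, S. Pettie, and T. Saranurak. 2025. Connectivity Labeling Schemes for Edge and Vertex Faults via Expander Hierarchies. In *SODA*.

[15] Q. Luo, J. He, Y. Zhuo, and X. Qian. 2020. Prague: High-Performance Heterogeneity-Aware Asynchronous Decentralized Training. In *ASPLOS*.

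[16] S. Luo, R. Wang, K. Li, and H. Xing. 2024. Efficient Cross-Cloud Partial Reduce with CREW. *IEEE Trans. Parallel Distrib. Syst.*

[17] X. Miao, X. Nie, Y. Shao, Z. Yang, J. Jiang, L. Ma, and B. Cui. 2021. Heterogeneity-Aware Distributed Machine Learning Training via Partial Reduce. In *SIGMOD*.

[18] P. Patarasuk and X. Yuan. 2009. Bandwidth Optimal All-Reduce Algorithms for Clusters of Workstations. *J. Parallel Distrib. Comput.*

[19] M. Pătraşcu and M. Thorup. 2007. Planning for Fast Connectivity Updates. In *FOCS*.

[20] R. Ravi. 1994. Rapid Rumor Ramification: Approximating the Minimum Broadcast Time. In *FOCS*.

[21] A. Tyurin. 2026. Optimality in Decentralized Optimization under Bandwidth Constraints. arXiv:2603.20735.

[22] A. Tyurin and P. Richtárik. 2024. On the Optimal Time Complexities in Decentralized Stochastic Asynchronous Optimization. In *NeurIPS*.

[23] G. Wang, S. Venkataraman, A. Phanishayee, J. Thelin, N. Devanur, and I. Stoica. 2020. Blink: Fast and Generic Collectives for Distributed ML. In *MLSys*.
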